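# Lower Bounds for Decomposing Cardinality-Constrained Binary Optimization into Small Quadratic Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Hybrid quantum–classical methods for higher-degree binary optimization try to replace one large quadratic reformulation by many calls to a small quadratic solver. We determine how large that solver must be if the method is to certify its answer by adding up bounds from subproblems.

Fix a degree $d\ge2$ and $0<\epsilon\le1/2$. There are constants $c>0$ and $k_0$ with the following property. For large $n$ and every cardinality $k_0\le k\le n/2$, put $\kappa=\min\{k,n^c\}$. Some nonnegative degree-$d$ objectives have optimum $\Omega(\kappa)$, yet certifying even the lower bound $1$ requires $n^{c\kappa}$ quadratic subproblems. This holds whenever each subproblem has at most $n^{d/2-\epsilon}$ variables and an encoding describable in $n^{d-2\epsilon}$ bits. The bound is unconditional. It allows adaptively chosen subproblems, branching on variables, and a global sum-of-squares term of level $c\kappa$. In contrast, one subproblem with $n^{d/2+o(1)}$ variables suffices when $d$ is even or $k=n^{o(1)}$.

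For even $d\ge4$, we also treat deterministic polynomial-time algorithms that give no certificate. If their calls have cardinality $O(k)$ and at most $n^{d/2-\epsilon}$ variables, they cannot always find a global optimum unless a WK[1]-complete problem has a polynomial Turing kernel.

## I. Introduction

Binary polynomial programming with fixed cardinality (BPP-FC) is the problem

$$
\min_{x\in\Omega} f(x),\qquad \Omega=\{x\in\{0,1\}^n:\ \mathbf 1^\intercal x=k\},\qquad \deg f\le d. \tag{1}
$$

It includes portfolio selection and dense subhypergraph problems. Many quantum optimizers are designed for the quadratic case, BQP-FC. An instance of higher degree can be made quadratic with auxiliary variables [2], but $\Omega(n^{d/2})$ of them are necessary in general [3]. Hybrid methods try to avoid this cost by calling a smaller quadratic solver repeatedly [4, 5].

Yuan, Wu, Chen, Cheng and Barnes [1] take this route for a quartic risk parity model. Their alternating direction method of multipliers (ADMM) makes polynomially many calls to a Grover-based BQP-FC solver with the original $n$ and $k$, and it converges to a stationary point. They leave open the size of the optimality gap and the extension to other polynomial objectives. Behind both problems is a general question: can many small quadratic problems do the work of one large one?

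In this article, we give a negative answer in two settings.

- **Certified bounds.** Lagrangian decomposition, and branch-and-bound based on it, prove $f\ge\tau$ by writing $f-\tau$ as a sum of nonnegative blocks. Theorem 2 allows blocks from any library of complexity $n^{d-\epsilon}$, which is just below the number of coefficients of $f$. For $k_0\le k\le n^c$, it shows that $\binom nk^{c}$ blocks are needed to prove the bound $1$, although the optimum is $\Omega(k)$. For larger $k\le n/2$, at least $\exp(n^c)$ blocks are needed. The theorem places the threshold for quadratic subproblems at $n^{d/2}$ variables, up to a factor $n^{o(1)}$, when $d$ is even or $k=n^{o(1)}$.
- **Algorithms without certificates.** Theorem 9 gives the same lower threshold for all deterministic polynomial-time algorithms whose calls have cardinality $O(k)$. It requires even $d\ge4$ and the Turing kernel conjecture of [16].

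Earlier lower bounds do not cover these settings. The bound of [3] concerns a single reformulation. Dell and van Melkebeek [6] bound the total length of all oracle queries by $n^{d-\epsilon}$ from below, assuming $\mathrm{coNP}\not\subseteq\mathrm{NP/poly}$. This leaves open an arbitrary polynomial number of short queries. Lower bounds for linear formulations [7, 9] and for fixed-size semidefinite blocks [8] concern formulations chosen before the objective. Our blocks may be chosen afterwards, and checking one may be NP-hard.

The closest work is by de Rezende, Engström, Ghannane and Risse [10]. For even $d\ge4$, they prove superpolynomial lower bounds for tree-like semantic refutations of $d$-CNF formulas, with lines from any family of size $\exp(n^{d-\epsilon})$. We take from them, and from [11], the plan of testing a proof against a signed measure and applying a union bound over the family. Their argument controls weakenings of axioms. Ours must control every nonnegative function in the library, with error $n^{-\Omega(\kappa)}$. This is our main technical result, Proposition 7. It also gives an $\exp(n^c)$ lower bound in their model for every $d\ge3$ (Corollary 11). Its proof is related in spirit to junta decompositions of rectangles [12] and to presampling [13]. The sum-of-squares step is the argument of Grigoriev [14] and Schoenebeck [15].

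The article is organized as follows. Section II defines the certificates. Section III states the main theorem and constructs the hard instances, and Section IV completes the proof. Section V treats algorithms without certificates. Section VI gives the resource analysis, and Section VII concludes.

## II. Quadratic Oracles and Decomposition Certificates

**Libraries.** A *library* $\mathcal G$ is a set of real functions on $\Omega$. It has *complexity at most $D$* if, for every $m\ge2$ and all pairs $(x_i,\lambda_i)\in\Omega\times\mathbb R$ with $i\le m$, the vector $(\mathbb 1[g(x_i)\ge\lambda_i])_{i\le m}$ takes at most $m^D$ values as $g$ ranges over $\mathcal G$.

This notion counts both bits and real parameters. A library with $2^L$ members has complexity at most $L$. A linear space of dimension $D_0$ has pseudo-dimension $D_0$, so by the Sauer–Shelah lemma it has complexity at most $2D_0$ [19]. A union of $2^L$ libraries of complexity at most $D$ has complexity at most $D+L$.

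**Certificates.** A *certificate over $\mathcal G$ for the bound $\tau$* is an identity

$$
f(x)-\tau=\sigma(x)+\sum_{j=1}^r g_j(x)\qquad(x\in\Omega). \tag{2}
$$

Each *block* $g_j$ belongs to $\mathcal G$ and is nonnegative on $\Omega$. The term $\sigma$ is a sum of squares of real polynomials, and the largest degree of these polynomials is the *level*. The library is fixed before $f$. The blocks and $\sigma$ may depend on $f$ in any way.

**Quadratic oracles.** Fix a family $\Psi$ of at most $2^L$ *encodings* $\psi:\Omega\to\{0,1\}^N$. For example, $\Psi$ may contain every map computed by a Boolean circuit with $G\ge n+N$ gates, giving $L=O(G\log G)$. The *quadratic library* consists of the functions

$$
\mathbb 1_{\mathcal C}(x)\,q(\psi(x)), \tag{3}
$$

where $\psi\in\Psi$, $\mathcal C$ is a subcube of $\{0,1\}^n$, and $q$ is any real polynomial of degree at most two. It is a union of at most $3^n2^L$ linear spaces, so its complexity is $O(N^2+L+n)$.

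An oracle call that minimizes $q$ over a set containing $\psi(\Omega\cap\mathcal C)$ supplies the block $\mathbb 1_{\mathcal C}\,(q\circ\psi-\min q)$. The following methods therefore produce certificates.

1. Lagrangian decomposition writes $f=\sum_jq_j\circ\psi_j$ on $\Omega$, with the multipliers absorbed into the $q_j$, and reports $\tau=\sum_j\min q_j$.
2. A cutting-plane method solves a linear program whose inequalities, read as functions of $x$, are blocks. Linear programming duality gives (2).
3. Branch-and-bound on the variables, of any depth, uses one of these methods at each leaf. Multiplying each leaf identity by the indicator of its subcube and summing gives (2).

One sufficiently large call is always enough.

**Proposition 1.** *Let $k\ge d\ge2$. One call with $N=O(k^dn^{d/2})$ variables and a fixed encoding solves and certifies every instance of (1). For even $d$, one can take $N=O(n^{d/2})$.*

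*Proof.* Write the support $i_1<\dots<i_k$ of $x$ as $2k$ digits in base $\lceil\sqrt n\rceil$. For every set of $d$ digit positions, introduce a group containing one binary variable for each value of those digits. The encoding sets the correct variable in each group to $1$.

Every function of at most $2d$ digits is then quadratic. This includes the conditions $i_a<i_{a+1}\le n$. It also includes the terms of $f$, once $f$ is written as a sum of functions of at most $d$ of the indices. Fix the cardinality to the number of groups. Add large penalties for two ones in a group, for two variables that disagree on a digit, and for violated conditions. The minimizers are then encodings of minimizers of $f$.

For even $d$, use one variable for each monomial of degree at most $d/2$, with the product penalties of [2]. ∎

## III. The Lower Bound for Decomposition Certificates

In this section, we state the main theorem and reduce it to four properties of a random instance.

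**Theorem 2.** *Let $d\ge2$ be an integer and $0<\epsilon\le1/2$. There are constants $c>0$, $k_0$ and $n_0$ such that the following holds for all $n\ge n_0$ and $k_0\le k\le n/2$. Put $\kappa=\min\{k,n^c\}$.*

*There is a distribution over polynomials $f$ of degree at most $d$, nonnegative on $\{0,1\}^n$ and with integer coefficients of size $O(k^2)$, with the following property. For every library $\mathcal G$ of complexity at most $n^{d-\epsilon}$, with probability at least $1-1/n$:*

*(a) $\min_\Omega f\ge\kappa/(4d)$;*

*(b) every certificate over $\mathcal G$ with $r$ blocks and level at most $c\kappa$ satisfies $\tau\le r\,n^{-c\kappa}$.*

### A. Parameters

Set $\Delta=\lceil128d^2/\epsilon\rceil$ and $\gamma=\epsilon/(8\Delta)$. Appendix A provides a constant $\alpha\in(0,1]$ with the following property. Whenever $2d$ divides $\nu$, there is a $2d$-uniform hypergraph $(V,E)$ on $\nu$ vertices, formed from $\Delta$ perfect matchings, in which

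$$
\text{each } S\subseteq E \text{ with } |S|\le\alpha\nu \text{ covers at least } |S| \text{ vertices exactly once.} \tag{4}
$$

We write $V(S)$ for the vertices covered by $S$, and $E(I)$ for the edges that meet $I\subseteq V$. Define

$$
\beta=\frac{\alpha}{2\Delta(8d\Delta+2)},\qquad c=\frac{\beta\gamma}{4},\qquad k_0=\lceil1/\beta\rceil .
$$

Then $c\le\gamma/8$ and $c\le\epsilon/(16d)$. Take $n_0$ large enough that $\kappa\ge k_0$.

Let $\nu$ be the largest multiple of $2d$ with $\Delta\nu\le2\kappa$, and put $M=|E|=\Delta\nu/(2d)$. Then $\kappa/2\le dM\le\kappa$ and $\kappa/\Delta\le\nu\le M$. Set

$$
\ell=\Big\lfloor\frac{\alpha\nu}{8d\Delta+2}\Big\rfloor,\qquad t=(4d\Delta+1)\ell .
$$

These choices give $\ell\ge\beta\kappa\ge1$ and $2t\le\alpha\nu$. Finally, set

$$
P=\lfloor n^{\epsilon/(16d)}\rfloor,\qquad b=\Big\lfloor\frac1P\sqrt{\frac n{2\kappa}}\Big\rfloor,\qquad R=b^{2d},
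$$

$$
p=\tfrac14n^{d-\epsilon/2},\qquad \eta=6n^{-\gamma},\qquad \delta=5n^{-\gamma\ell/2}.
$$

Since $M\le n^c$ and $M/\ell\le1/\beta$, the following inequalities hold when $n_0$ is large:

$$
P\ge4n^{\epsilon/(32d)},\qquad R\ge n^{d-\epsilon/4},\qquad 4p/R\le n^{-\epsilon/4}, \tag{5}
$$

$$
12M^2\eta\le n^{-\gamma/2}\le\tfrac12,\qquad 6^M\eta^\ell\le n^{-\gamma\ell/2},\qquad 2M\delta\le n^{-c\kappa}. \tag{6}
$$

### B. The hard instance

A *labeling* gives each vertex $v$ a pointer $\pi_v\in[b]$ and a value $y_v\in\mathbb Z_P$. Each edge $e$ has a table $T_e:[b]^e\to\mathbb Z_P$ with $R$ entries. All entries of all tables are independent and uniform. The edge $e$ is *satisfied* if $u_e=z_e$, where

$$
u_e=\sum_{v\in e}y_v,\qquad z_e=T_e(\pi_e),
$$

and $\pi_e$ is the restriction of $\pi$ to $e$. Thus the pointers choose the right-hand side of a linear system. A small block will be unable to predict most of that right-hand side.

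To obtain an instance of (1), split each edge into $d$ pairs of vertices. For each of the $dM$ pairs, introduce a group of $(bP)^2$ binary variables, one for each labeling of the pair. This uses at most $n/2$ variables. Call $k-dM$ of the remaining variables *on* and the rest *off*.

Two distinct variables *conflict* if they lie in the same group or give different labels to a common vertex. For a labeling $\lambda$ of an edge $e$, let $m_{e,\lambda}(x)$ be the product of the $d$ variables that describe it. Define

$$
f(x)=\sum_{e}\ \sum_{\lambda\text{ violating }e}m_{e,\lambda}(x)+M\Big(\sum_{\{i,j\}\text{ conflicting}}x_ix_j+\sum_{i\text{ on}}(1-x_i)+\sum_{i\text{ off}}x_i\Big). \tag{7}
$$

A point of $\Omega$ makes the bracket vanish exactly when it encodes a labeling. At such a point, $f$ counts the violated edges. At every other point of $\Omega$, $f\ge M$. We identify the labelings with a subset $\Lambda\subseteq\Omega$. This set does not depend on $T$, and $|\Lambda|=(bP)^\nu\le n^{\nu/2}$.

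### C. A signed density

Put $w_e=P\,\mathbb 1[u_e=z_e]$ and $\phi_e=w_e-1$. For $S\subseteq E$, write $w_S$ and $\phi_S$ for the products over $S$. Define

$$
\mu=\sum_{S\subseteq E,\ |S|\le t}\phi_S,\qquad \mathcal L_T(g)=\mathbb E_{\pi,y}[\mu\,g], \tag{8}
$$

where the expectation is over a uniform labeling. Theorem 2 will follow from four properties.

- **P1 (Large optimum).** With probability at least $1-n^{-2}$, $\min_\Omega f\ge M/2$.
- **P2 (Calibration).** For every $T$, $\mathcal L_T(1)=1$, $\mathcal L_T(f)=0$ and $\mathbb E_{\pi,y}|\mu|\le3^M$.
- **P3 (Squares).** For every $T$ and every real polynomial $h$ of degree at most $t/8$, $\mathcal L_T(h^2)\ge0$.
- **P4 (Blocks).** Let $\mathcal G$ have complexity at most $n^{d-\epsilon}$. With probability at least $1-n^{-2}$, every $g\in\mathcal G$ with $0\le g\le M$ on $\Lambda$ satisfies $\mathcal L_T(g)\ge-n^{-c\kappa}$.

We verify the first three here and P4 in Section IV.

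**Proposition 3.** *Property P1 holds.*

*Proof.* A fixed labeling satisfies the edges independently, each with probability $1/P$. By (5) and the choice of $\Delta$, it satisfies at least $M/2$ of them with probability at most

$$
(4/P)^{M/2}\le n^{-\epsilon M/(64d)}\le n^{-\nu}.
$$

A union bound over $\Lambda$ gives failure probability at most $n^{-\nu/2}\le n^{-2}$. ∎

For $\xi\in\mathbb Z_P^E$, define $(\partial\xi)_v=\sum_{e\ni v}\xi_e$, so that $\langle\xi,u\rangle=\langle\partial\xi,y\rangle$. Write $|\cdot|$ for the size of the support. By (4),

$$
|\partial\xi|\ge|\xi|\qquad\text{whenever }|\xi|\le2t. \tag{9}
$$

Every nontrivial character of at most $2t$ coordinates of $u$ therefore has mean zero. Hence **any $2t$ coordinates of $u$ are independent and uniform**.

**Proposition 4.** *Property P2 holds.*

*Proof.* Fix $T$ and $\pi$. Any $2t$ of the $\phi_e$ are independent, with $\mathbb E\phi_e=0$, $\mathbb E\phi_e^2=P-1$ and $\mathbb E|\phi_e|\le2$. It follows that $\mathbb E\mu=1$, $\mathbb E[\mu\phi_e]=P-1$ and $\mathbb E|\mu|\le\sum_S2^{|S|}\le3^M$. The indicator that $e$ is violated equals $1-(1+\phi_e)/P$, so $\mathcal L_T$ vanishes on it. Summing over $e$ gives $\mathcal L_T(f)=0$. ∎

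**Proposition 5.** *Property P3 holds.*

*Proof.* Fix $T$ and $\pi$, and put $\omega=\exp(2\pi\mathrm i/P)$, where $2\pi$ has its usual meaning. Then

$$
\mu=\sum_{|\xi|\le t}\omega^{\langle\partial\xi,y\rangle-\langle\xi,z\rangle}.
$$

Each binary variable depends on at most two vertices. Hence $h=\sum_{|a|\le t/4}\hat h(a)\,\omega^{\langle a,y\rangle}$.

For two such frequencies, write $a\sim a'$ if $a-a'=\partial\xi$ for some $\xi$ with $|\xi|\le t$. By (9), this $\xi$ is unique and has $|\xi|\le t/2$. Thus $\sim$ is an equivalence relation. Choose a representative $a_0$ in each class and write $a-a_0=\partial\xi_a$ with $|\xi_a|\le t/2$.

The expectation $\mathbb E_y[\mu\,\omega^{\langle a-a',y\rangle}]$ equals $\omega^{\langle\xi_a-\xi_{a'},z\rangle}$ when $a\sim a'$, and it is zero otherwise. Consequently,

$$
\mathbb E_y[\mu h^2]=\sum_{\text{classes}}\Big|\sum_{a\text{ in the class}}\hat h(a)\,\omega^{\langle\xi_a,z\rangle}\Big|^2\ge0 .
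$$

Averaging over $\pi$ proves the claim. ∎

## IV. Positivity of the Blocks

A block may be chosen after the tables are known. To allow this, we show that a fixed block fails with probability small enough for a union bound over the whole library. The first step bounds the correlations created by conditioning the tables on an unlikely event.

Let $B$ be a nonempty set of table collections. For $S\subseteq E$, $\pi\in[b]^{V(S)}$ and $u\in\mathbb Z_P^S$, define

$$
C^B_S(\pi,u)=\mathbb E_{T\in B}\prod_{e\in S}\big(P\,\mathbb 1[u_e=T_e(\pi_e)]-1\big).
$$

In particular, $C^B_\emptyset=1$.

**Proposition 6 (Decay of correlations).** *If $\Pr[T\in B]\ge\exp(-p)$, then $\mathbb E_{\pi,u}|C^B_S|\le\eta^{|S|}$ for every $S$, where $\pi$ and $u$ are uniform.*

*Proof.* Assume $S\ne\emptyset$, and put

$$
H(\pi,z)=\mathbb E_u\Big[\operatorname{sgn}C^B_S(\pi,u)\prod_{e\in S}\big(P\,\mathbb 1[u_e=z_e]-1\big)\Big].
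$$

Then $|H|\le2^{|S|}$, and $H$ averages to zero over any one coordinate $z_e$. Let $W(T)=\mathbb E_\pi H\big(\pi,(T_e(\pi_e))_{e\in S}\big)$. Hölder's inequality gives

$$
\mathbb E_{\pi,u}|C^B_S|=\mathbb E_{T\in B}W\le\Pr[B]^{-1/p}\|W\|_p\le3\|W\|_p, \tag{10}
$$

where the norm refers to unconditioned uniform tables.

The set $S$ contains $m\ge|S|/\Delta$ edges $e_1,\dots,e_m$ from one perfect matching. Fix all other tables and all pointers outside these edges. By convexity, it suffices to bound the $p$-norm of

$$
R^{-m}\sum_{i_1,\dots,i_m\in[R]}H_{i_1\dots i_m}\big(T_{e_1}(i_1),\dots,T_{e_m}(i_m)\big). \tag{11}
$$

Each kernel here is deterministic, bounded by $2^{|S|}$, and centered in each argument.

If $Y_1,\dots,Y_R$ are conditionally independent and centered, then symmetrization, Khintchine's inequality and Minkowski's inequality give

$$
\Big\|\sum_iY_i\Big\|_p\le2\sqrt p\,\Big(\sum_i\|Y_i\|_p^2\Big)^{1/2}.
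$$

Apply this to the terms of (11) grouped by $i_1$, conditioning on $T_{e_2},\dots,T_{e_m}$. Given $T_{e_1}(i_1)$, each group is a sum of the same form with $m-1$ tables. By induction and (5), the norm of (11) is at most

$$
2^{|S|}(4p/R)^{m/2}\le2^{|S|}n^{-\gamma|S|}.
$$

Together with (10), this proves the proposition. ∎

Small average correlations do not by themselves give positivity. The next proof locates the exceptional correlations and reveals the table entries that cause them. The factors of $\mu$ on the revealed edges then combine into a nonnegative weight.

**Proposition 7 (One fixed block).** *For every $g:\Lambda\to[0,1]$,*

$$
\Pr_T[\mathcal L_T(g)<-\delta]\le\exp(-p/2).
$$

*Proof.* Suppose that $A_0=\{T:\mathcal L_T(g)<-\delta\}$ has probability greater than $\exp(-p/2)$. We will find a nonempty $A\subseteq A_0$ on which the average of $\mathcal L_T(g)$ is at least $-\delta$, which is a contradiction.

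*Step 1: removing small cells.* For $I\subseteq V$, the *link* of $T$ at $\pi_I$ is the list of all entries $T_e(\rho)$ such that $\rho_v=\pi_v$ for at least one $v\in e\cap I$. It has at most $\nu\Delta b^{2d-1}$ entries. A *cell* is the set of all $T$ with a prescribed link at a prescribed $\pi_I$. The number of cells is at most

$$
Z=(b+1)^\nu P^{\nu\Delta b^{2d-1}}.
$$

Since $\ln Z=O(n^{d-1/2+c}\ln n)$, we have $Z\le\exp(p/2)$ for large $n$.

Starting from $A_0$, repeatedly delete any nonempty intersection with a cell that has probability less than $\exp(-p/2)/Z$. Each cell is deleted at most once, so a nonempty set $A$ remains. Every nonempty intersection of $A$ with a cell has probability at least $\exp(-p)$.

From now on, $T$ is uniform in $A$, and $(\pi,y)$ is an independent uniform labeling. Let $\mathcal K_I$ be the information consisting of $\pi_I$ and the link of $T$ at $\pi_I$. Let $\mathcal F_I$ consist of $\mathcal K_I$ together with all of $\pi$ and $y$. Both increase with $I$. Moreover, $\mathcal F_I$ determines $w_e$ for every $e\in E(I)$.

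Given $\mathcal K_I$, the collection $T$ is uniform on the intersection $B_I$ of $A$ with a cell. The pointers outside $I$ and the values $y$ remain uniform and independent of $T$. For $S\subseteq E\setminus E(I)$, put

$$
C_{I,S}=\mathbb E[\phi_S\mid\mathcal F_I]=C^{B_I}_S(\pi_{V(S)},u_S).
$$

Proposition 6 gives

$$
\mathbb E\big[\,|C_{I,S}|\ \big|\ \mathcal K_I\big]\le\eta^{|S|}\qquad(|S|\le t). \tag{12}
$$

*Step 2: exploration.* Put $\theta=1/(2M)$. Then $(1+\theta)^M<2$, and $\eta\le\theta$ by (6). Call $S\subseteq E\setminus E(I)$ *heavy for $I$* if $1\le|S|\le\ell$ and $|C_{I,S}|>\theta^{|S|}$.

Start with $I_0=\emptyset$. Suppose $S_1,\dots,S_j$ have been chosen. If their total size is at least $\ell$, stop and declare an *overflow*. Otherwise, stop if no set is heavy for $I_j$. In the remaining case, let $S_{j+1}$ be a heavy set of minimum size, breaking ties in a fixed order, and put $I_{j+1}=I_j\cup V(S_{j+1})$.

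The total size is always less than $2\ell$. Hence the final set $I$ satisfies

$$
|E(I)|\le4d\Delta\ell=t-\ell .
$$

The event that the exploration ends with a given history $(S_1,\dots,S_j)$ is determined by $\mathcal F_{I_j}$, and so is $g$. On that event, we may therefore replace $\mu$ in $\mathbb E[g\mu]$ by $\mathbb E[\mu\mid\mathcal F_I]$, where $I=I_j$.

Split each set in (8) into $U\subseteq E(I)$ and $S\subseteq E\setminus E(I)$. If $|S|\le\ell$, every $U$ is allowed, and $\sum_U\phi_U=w_{E(I)}$. Thus

$$
\mathbb E[\mu\mid\mathcal F_I]=w_{E(I)}\sum_{|S|\le\ell}C_{I,S}\ +\sum_{|S|>\ell,\ |S|+|U|\le t}\phi_U\,C_{I,S}. \tag{13}
$$

*Step 3: the second sum.* Fix $I$, $S$ and $U$. Given $T$ and $\pi$, the vectors $u_U$ and $u_S$ are independent and uniform. By (12),

$$
\mathbb E|\phi_UC_{I,S}|\le2^{|U|}\eta^{|S|}\le2^{|U|}\eta^\ell .
$$

Summing over $S$ and $U$ gives at most $3^M\eta^\ell$. There are at most $2^M$ final sets $I$, and distinct histories are disjoint events. The second sum in (13) therefore contributes at most $6^M\eta^\ell$ in absolute value.

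*Step 4: the first sum.* If there is no overflow, then no set is heavy for $I$, and

$$
\sum_{|S|\le\ell}C_{I,S}\ge1-\big((1+\theta)^M-1\big)>0 .
$$

These histories contribute a nonnegative amount.

Now fix an overflowing history $(S_1,\dots,S_j)$ with final set $I$. Let $\mathcal E_i$ be the event that $S_i$ is heavy for $I_{i-1}$ and no proper subset of $S_i$ is heavy for $I_{i-1}$. The history implies every $\mathcal E_i$. Its contribution is therefore at most

$$
\sum_{|S|\le\ell}\mathbb E\Big[w_{E(I)}\,|C_{I,S}|\prod_{i=1}^j\mathbb 1_{\mathcal E_i}\Big] \tag{14}
$$

in absolute value.

The event $\mathcal E_i$ depends on $y$ only through $u_{S_i}$, and $S_i\subseteq E(I)$. Since $|E(I)|+|S|\le t$, the vectors $u_{E(I)}$ and $u_S$ are independent and uniform. Integrating $u_{E(I)}$ against the weight $w_{E(I)}$ removes that weight and replaces $u_{S_i}$ by $z_{S_i}$ in $\mathcal E_i$. Call the resulting event $\mathcal E_i'$. It is determined by $\mathcal K_{I_i}$. We claim that

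$$
\Pr[\mathcal E_i'\mid\mathcal K_{I_{i-1}}]\le(6M\eta)^{|S_i|}. \tag{15}
$$

To prove this, condition on $\mathcal K_{I_{i-1}}$ and write $B=B_{I_{i-1}}$. With respect to the uniform distribution, the pair $(\pi_{V(S_i)},z_{S_i})$ has density

$$
\mathbb E_{T\in B}\,w_{S_i}=\sum_{U\subseteq S_i}C^B_U .
$$

At a point that satisfies $\mathcal E_i'$, every proper subset $U$ has $|C^B_U|\le\theta^{|U|}$, while $|C^B_{S_i}|>\theta^{|S_i|}$. The density at that point is consequently at most

$$
2+|C^B_{S_i}|\le3\,\theta^{-|S_i|}\,|C^B_{S_i}| .
$$

By Proposition 6, the probability in (15) is at most $3(\eta/\theta)^{|S_i|}\le(6M\eta)^{|S_i|}$. This proves the claim.

Apply (12), and then apply (15) for $i=j,\dots,1$. With $s=\sum_i|S_i|$, the expression (14) is at most

$$
(1+\eta)^M(6M\eta)^s\le2(6M\eta)^s .
$$

There are at most $(2M)^s$ histories of total size $s$. All overflowing histories together thus contribute at most

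$$
2\sum_{s\ge\ell}(12M^2\eta)^s\le4(12M^2\eta)^\ell
$$

in absolute value.

Combining Steps 3 and 4 with (6), we obtain

$$
\mathbb E_{T\in A}\,\mathcal L_T(g)\ge-6^M\eta^\ell-4(12M^2\eta)^\ell\ge-\delta .
$$

This contradicts $A\subseteq A_0$. ∎

**Proposition 8.** *Property P4 holds.*

*Proof.* Put $Q=\lceil3^M/\delta\rceil$. For $g\in\mathcal G$ with $0\le g\le M$ on $\Lambda$, let $\bar g:\Lambda\to[0,1]$ be $g/M$ rounded down to a multiple of $1/Q$. The function $\bar g$ is determined by the $|\Lambda|Q$ comparisons $g(x)\ge iM/Q$. Since $\ln(|\Lambda|Q)=O(\kappa\ln n)$, the number of rounded functions is at most

$$
(|\Lambda|Q)^{n^{d-\epsilon}}=\exp\big(O(n^{d-\epsilon+c}\ln n)\big)\le\exp(p/4).
$$

By Proposition 7, they all satisfy $\mathcal L_T(\bar g)\ge-\delta$, except with probability $\exp(-p/4)\le n^{-2}$. By P2, rounding changes $\mathcal L_T(g/M)$ by at most $3^M/Q\le\delta$. Hence $\mathcal L_T(g)\ge-2M\delta\ge-n^{-c\kappa}$. ∎

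We can now combine the four properties.

*Proof of Theorem 2.* Properties P1 and P4 hold together with probability at least $1-1/n$. Part (a) follows from $M/2\ge\kappa/(4d)$.

For part (b), we may assume $\tau\ge0$. Every term on the right of (2) is nonnegative, so $0\le g_j\le f\le M$ on $\Lambda$. Also $c\kappa\le\ell\le t/8$. Applying $\mathcal L_T$ to (2) and using P2, P3 and P4 gives

$$
-\tau=\mathcal L_T(\sigma)+\sum_{j=1}^r\mathcal L_T(g_j)\ge-r\,n^{-c\kappa}. \qquad∎
$$

## V. Hybrid Algorithms Without Certificates

A method such as ADMM need not prove that its output is optimal. In this section, we allow arbitrary polynomial-time processing between the calls, at the price of a complexity assumption.

A *polynomial Turing kernel* is a polynomial-time algorithm that decides a parameterized problem using oracle queries of size polynomial in the parameter. Hermelin et al. [16] show that $k$-Clique on $n$ vertices, with parameter $k\log n$, is complete for the class WK[1]. They conjecture that no WK[1]-hard problem has a polynomial Turing kernel.

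**Theorem 9.** *Fix an even $d\ge4$, $0<\epsilon\le1$ and $C_0\ge1$. Suppose a deterministic polynomial-time algorithm finds a global minimizer of every instance of (1) with integer coefficients, given an oracle that returns an arbitrary minimizer of a BQP-FC instance. Suppose each call has at most $n^{d/2-\epsilon}$ variables and cardinality at most $C_0k$. Then $k$-Clique with parameter $k\log n$ has a polynomial Turing kernel.*

The proof iterates a shrinking reduction, a device also used for kernel lower bounds in [17].

*Proof.* Put $h=d/2$, and consider a BQP-FC instance with $N$ variables and cardinality $K\ge1$. By the theorem of Frank and Tardos [18], its coefficients can be replaced in polynomial time by integers of $N^{O(1)}$ bits without changing its minimizers. We do this for every instance below.

Write each of the $K$ selected indices as $h$ digits in base $\lceil N^{1/h}\rceil$. Represent each digit by a group of binary variables with exactly one $1$. Every function of two indices is now a polynomial of degree $2h=d$. Add penalties for two ones in a group and for indices that are out of range or not increasing. This gives an equivalent instance of (1) with

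$$
k=hK,\qquad n\le dKN^{1/h}.
$$

On this instance, the assumed algorithm makes calls with parameters

$$
N'\le(dK)^hN^{1-2\epsilon/d},\qquad K'\le C_0hK .
$$

If $(dK)^h\le N^{\epsilon/d}$, then $N'\le N^{1-\epsilon/d}$, and we answer these calls recursively. Otherwise $N<(dK)^{hd/\epsilon}$, and we make the current instance a leaf without running the algorithm. Calls of cardinality zero are trivial.

Start from a clique instance with parameters $(N_0,K_0)$, written as BQP-FC. The recursion has depth $O(\log\log N_0)$, so every cardinality is at most $K_0(\log N_0)^{O(1)}$. Every leaf therefore has size $(K_0\log N_0)^{O(1)}$. Binary search and self-reduction solve a leaf with polynomially many NP queries. Each query reduces to a clique instance of size $(K_0\log N_0)^{O(1)}$.

An internal node with $N$ variables takes at most $N^a$ steps, including the preparation of its calls, for a constant $a$. The total work at any one depth is at most

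$$
\prod_{i\ge0}N_0^{a(1-\epsilon/d)^i}=N_0^{ad/\epsilon}.
$$

The whole procedure is therefore a polynomial Turing kernel. ∎

## VI. Resource Analysis

We first specialize Theorem 2 to the quadratic library (3).

**Corollary 10.** *Fix $d\ge2$ and $0<\epsilon\le1/2$, and take $n$, $k$, $\kappa$ and $f$ as in Theorem 2, with $n$ sufficiently large. Fix a family of at most $2^{n^{d-2\epsilon}}$ encodings into $N\le n^{d/2-\epsilon}$ variables. With probability at least $1-1/n$, the optimum of $f$ is at least $\kappa/(4d)$, while every certificate for $f\ge1$ of level at most $c\kappa$ uses at least $n^{c\kappa}$ quadratic blocks.*

*Proof.* The library has complexity $O(n^{d-2\epsilon}+n)$, which is at most $n^{d-\epsilon}$ for large $n$. ∎

For $k\le n^c$, the number of blocks is at least $\binom nk^c$. Enumeration gives a certificate with $\binom nk$ blocks, so the bound is optimal up to the constant in the exponent. The speed of the oracle plays no role. Table I summarizes the quartic case.

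| Method | Variables per call | Calls | Outcome |
|---|---|---|---|
| ADMM of [1], for risk parity | $n$ | Polynomial | Stationary point |
| Proposition 1 | $O(n^2)$ | $1$ | Certified global optimum |
| Certificates as in Corollary 10 | At most $n^{2-\epsilon}$ | At least $n^{c\kappa}$ | Needed to prove $f\ge1$ on the hard instances |
| Deterministic polynomial time, cardinality $O(k)$ | At most $n^{2-\epsilon}$ | Any polynomial | No global guarantee, under the conjecture of [16] |

*Table I. Quadratic oracles for quartic objectives.*

The same instances are hard for methods that learn excluded sets of assignments and use each one once. In a *tree-like semantic refutation* [10], every line is a set of excluded assignments. A line is either the falsifying set of an input clause, or a member of a fixed family that is contained in the union of two earlier lines. Each line is used at most once, and the last line excludes everything.

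**Corollary 11.** *Fix $d\ge3$ and $0<\epsilon\le1/2$. There is $c>0$ such that, for large $n$, some distribution over $d$-CNF formulas on $2n$ variables has the following property. For every family of at most $\exp(n^{d-\epsilon})$ lines, with probability at least $1-1/n$, the formula is unsatisfiable and every tree-like semantic refutation has length at least $\exp(n^c)$.*

*Proof.* Use the construction with $\epsilon/2$ and $k=\lfloor n/2\rfloor$. Take clauses that forbid each term of (7), and clauses that require a $1$ in each group. Split the latter into clauses of width three, using at most $n$ extra variables. Extend each labeling, independently of $T$, so that it satisfies the split clauses. By P1, the formula is unsatisfiable.

Each violating monomial $m_{e,\lambda}$ equals its own square, so $\mathcal L_T(m_{e,\lambda})\ge0$ by P3. These values sum to $\mathcal L_T(f)=0$, so they all vanish. No labeling falsifies any other clause. Thus $\mathcal L_T$ vanishes on the indicator of every input line.

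An inference $B\subseteq B_1\cup B_2$ gives the block $\mathbb 1_{B_1}+\mathbb 1_{B_2}-\mathbb 1_B$, with values in $[0,2]$. Allow each of the three sets to be a member of the family or the falsifying set of any clause. The resulting library has complexity $O(n^{d-\epsilon})$. Summed over the tree, the blocks equal the sum of the leaf indicators minus $1$. Applying $\mathcal L_T$ and P4 shows that there are at least $n^{c\kappa}\ge\exp(n^c)$ inferences. ∎

**Remark (the ADMM of [1]).** Our lower bounds do not apply to the risk parity model, which has only $O(n^2)$ parameters. For that model, the optimality gap of the algorithm in [1] can be found directly when $k=o(n^{4/5})$ and $n$ is large.

In this remark we use the notation and the bounded-data assumptions of [1]. The iterates satisfy $\mathbf w=\zeta\mathbf y$, and $\beta>\zeta$. Completing the square gives, for every feasible $\mathbf x_1$,

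$$
\mathcal L_\beta(\mathbf x_1,\mathbf x_2^t,\mathbf y^t,\mathbf w^t)\ge\frac\zeta2\|\mathbf x_1-\mathbf x_2^t\|^2-O(n).
$$

The initial Lagrangian is $O(nk^3)$, and the descent property proved in [1] shows that it never increases. Hence both $\mathbf x_1^t$ and $\mathbf x_1^{t+1}$ lie within $O(\sqrt{nk^3/\zeta})$ of $\mathbf x_2^t$. The prescribed choice $\zeta=\Omega(n^3\sqrt k)$ makes this distance $o(1)$. The binary iterate therefore never changes, and the gap is that of the initial portfolio. Stalling at large penalties is also reported for a related ADMM scheme in [20].

## VII. Conclusion

We have shown that additive decomposition cannot substantially reduce the size of the quadratic problems needed to certify a general degree-$d$ optimum. With at most $n^{d/2-\epsilon}$ variables per call and encodings of at most $n^{d-2\epsilon}$ bits, some instances require $n^{\Omega(\min\{k,n^c\})}$ calls, for $k_0\le k\le n/2$. For even $d\ge4$, the same size restriction rules out exact deterministic polynomial-time algorithms with calls of cardinality $O(k)$, under the WK[1] conjecture.

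Three limitations remain. The constant $c$ is small, and for $k=\Theta(n)$ the bound is $\exp(n^c)$ rather than $\exp(\Omega(n))$. The sum-of-squares term of high level is used once, globally, and not at each leaf of a branching tree. Finally, the unconditional bounds do not cover methods that repeatedly reuse learned constraints in a non-additive way. Removing the last restriction would bring Theorem 2 closer to the generality of Theorem 9.

## Appendix A: The Expanding Hypergraph

We prove (4) by the standard random construction. Take $\Delta$ independent uniform permutations of $V$, and cut each into consecutive edges of size $2d$.

Fix $s\le\nu/(4d)$ edge positions and expose their $2ds$ vertices one at a time. Each exposure repeats an earlier vertex with conditional probability at most

$$
\frac{2ds}{\nu-2ds}\le\frac{4ds}{\nu}.
$$

The probability of more than $3s/2$ repetitions is therefore at most $2^{2ds}(4ds/\nu)^{3s/2}$. There are at most $(3\Delta\nu/s)^s$ choices of positions. Thus some set of $s$ edges has more than $3s/2$ repetitions with probability at most

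$$
\big(C_1\sqrt{s/\nu}\big)^s,
$$

where $C_1$ depends only on $d$ and $\Delta$. Choose $\alpha\le1/(4d)$ with $C_1\sqrt\alpha\le1/4$. The sum of these probabilities over $1\le s\le\alpha\nu$ is less than $1$.

Hence there is a hypergraph in which every set $S$ of $s\le\alpha\nu$ edges has $|V(S)|\ge(2d-3/2)s$. The number of vertices that $S$ covers exactly once is at least

$$
2|V(S)|-2ds\ge(2d-3)s\ge s. \qquad∎
$$
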